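\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\bo{\mathring{\beta}}
\def\hb{\hat{\beta}}
\def\mA{\mathcal{A}}
\def\mC{\mathcal{C}_{a,W}}
\def\cif{\zeta_{a,W}}

\title{A Short Proof Of Selection Consistency\\ Of The Group Lasso Merger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A regression model with categorical predictors can be made sparse by merging levels that have the same effect. Nowakowski, Pokarowski and Rejchel proved that their algorithm GLAMER, which merges levels with close Group Lasso estimates, finds the true partition even when parameters outnumber observations. We give a simpler proof with the same assumptions and constants. We move the noise from the loss into the penalty and compare the minimizer with the true vector and with its own shifts along the coordinate axes. No Karush--Kuhn--Tucker conditions or subgradients are needed. Separately, we settle two points on the scope of the theorem, which concern the final refit and logistic regression.
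\end{abstract}

\section{Introduction}

A categorical predictor (factor) enters a regression model through many dummy variables. To reduce such a model one has to decide which predictors to keep and which levels of each factor to merge. This task is called partition selection. The Group Lasso \citep{YL} makes only the first decision. Methods that also make the second include CAS-ANOVA \citep{BR}, DMR \citep{MPP}, SCOPE \citep{SST} and the recent mixed integer programming estimator of \citet{BBRM}.

\citet{NPR} proposed GLAMER, which clusters the Group Lasso estimates within each factor. Their main result \citep[Proposition 2]{NPR} is its selection consistency in the high-dimensional scenario. Most of the work lies in an $\ell_\infty$ error bound for the Group Lasso \citep[Lemma 1]{NPR}, which reappears for linear models in \citep{NPRS} and extends bounds for the Lasso from \citep{YZ,PRSFM}. Its proof follows the route taken for the Lasso by \citet{HZ}. One writes the Karush--Kuhn--Tucker (KKT) conditions for zero and nonzero groups, applies monotonicity of the gradient, and estimates the three resulting sums.

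The contributions of this note are the following.

1. We prove the error bound directly from the definition of a minimizer (Lemma~\ref{lem}) and deduce the consistency theorem (Proposition~\ref{main}). The whole proof is in Section~\ref{sec:main} and relies on no cited result.

2. We clarify the scope of the theorem in Section~\ref{sec:scope}, which is not used in Section~\ref{sec:main}. The proof in \citep{NPR} concerns the partition found by merging, while the output is formally defined through a subsequent refit. We show that the theorem holds for the refit in linear models, and that it can fail for the refit under a general loss. We also note that the assumption of the theorem is never met in logistic regression, and we give a local version that can be met.

Below we recall the setting, prove the theorem, compare the proof with earlier ones, and then discuss these two points.

\section{Models and the algorithm}

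We work in the setting of \citep{NPR}. The responses $y_1,\ldots,y_n$ are independent, and the $n\times p$ design matrix $X$ with rows $x_{i.}^T$ is nonrandom. It has an intercept column and one block of columns for each of $r$ predictors. A factor with levels $0,1,\ldots,p_k$ is coded by the indicators of levels $1,\ldots,p_k$, and a continuous predictor has $p_k=1$ column. Accordingly, $\beta\in\mathbb{R}^p$ consists of an intercept $\beta_0$ and blocks $\beta_k=(\beta_{1,k},\ldots,\beta_{p_k,k})^T$. We put $\beta_{0,k}=0$.

Let $\gamma:\mathbb{R}\to\mathbb{R}$ be convex and differentiable, and let $\varepsilon_i=y_i-\mathbb{E}y_i$. Throughout we assume that for some $\bo\in\mathbb{R}^p$ and $\sigma>0$
\begin{equation}\label{model}
\mathbb{E}y_i=\dot\gamma(x_{i.}^T\bo),\qquad
\mathbb{E}\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)\qquad(i\le n,\ t\in\mathbb{R}).
\end{equation}

\noindent{\bf Examples.} The linear model corresponds to $\gamma(t)=t^2/2$, and logistic regression to $\gamma(t)=\log(1+e^t)$.

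\subsection{Notations}

We write $|\cdot|_q$ for the $\ell_q$ norm and $\|\cdot\|$ for the Euclidean norm. The weight matrix $W$ is a nonrandom $p\times p$ diagonal matrix with positive diagonal, and $W_k$ is its block for the $k$-th predictor. By $x_W$ we denote the largest Euclidean norm of a column of $XW^{-1}$. The default weights are the norms of the columns of $X$, and then $x_W=1$.

The model $M_\beta$ is the list of partitions of the sets $\{0,\ldots,p_k\}$, $k\le r$, in which $j$ and $j'$ share a cluster when $\beta_{j,k}=\beta_{j',k}$. For a continuous predictor this records whether its coefficient is zero. Finally, $\Delta$ is the smallest nonzero value of $|\bo_{j,k}-\bo_{j',k}|$ over $k\le r$ and $0\le j,j'\le p_k$.

\subsection{The algorithm}

The loss is $\ell(\beta)=\sum_i[\gamma(x_{i.}^T\beta)-y_ix_{i.}^T\beta]$, so that $\dot\ell(\bo)=-X^T\varepsilon$. The penalty is $N(\beta)=\sum_{k=1}^r\|W_k\beta_k\|$. Given $\lambda,\tau>0$, GLAMER proceeds as follows.

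\medskip
\noindent{\bf Step 1: Group Lasso.} Take any minimizer $\hb$ of $\ell+\lambda N$.

\noindent{\bf Step 2: Merging.} For each $k$ sort $\hb_{0,k},\ldots,\hb_{p_k,k}$ and cut the list at every gap larger than $\tau$. The pieces are the clusters of the selected model $\hat M$.

\noindent{\bf Step 3: Refit.} Obtain $\hb_{GLAMER}$ by minimizing $\ell$ over the vectors that are constant on each cluster of $\hat M$.
\medskip

The text of \citep{NPR} describes a variant of Step 2, in which levels with $|\hb_{j,k}|\le\tau$ are first attached to level $0$ and only the others are sorted. The proof below covers both versions.

\section{Selection consistency of GLAMER}\label{sec:main}

Fix $a\in(0,1)$. Let $S=\{1\le k\le r:\bo_k\ne0\}$ and $\bar S=\{1,\ldots,r\}\setminus S$. The cone and the Cone Invertibility Factor (CIF) of \citep{NPR}, which generalize those of \citet{YZ}, are
\begin{gather*}
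\mC=\Big\{v\in\mathbb{R}^p:\ \sum_{k\in\bar S}\|W_kv_k\|\le\sum_{k\in S}\|W_kv_k\|+a|Wv|_1\Big\},\\
\cif=\inf_{0\ne v\in\mC}\frac{|W^{-1}[\dot\ell(\bo+v)-\dot\ell(\bo)]|_\infty}{|v|_\infty}.
\end{gather*}
We split the objective of Step 1, centred at $\bo$, into the expected excess loss and the rest:
\begin{align*}
D(v)&=\ell(\bo+v)-\ell(\bo)+\varepsilon^TXv,\\
R(v)&=\lambda N(\bo+v)-\lambda N(\bo)-\varepsilon^TXv.
\end{align*}
Since $\dot\ell(\bo)=-X^T\varepsilon$, convexity gives $D\ge0$, and the numerator of the CIF is $|W^{-1}\dot D(v)|_\infty$. So the CIF says that, within the cone, $D$ is steep far from the origin. But at a minimizer of $D+R$ the function $D$ cannot be steeper than $R$. This is the idea of the proof.

\begin{lemma}\label{lem}
Let $\alpha=2p\exp\big(-a^2\lambda^2/(2\sigma^2x_W^2)\big)$. The event $\mA=\{|W^{-1}X^T\varepsilon|_\infty\le a\lambda\}$ has probability at least $1-\alpha$, and on this event
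$$
\cif\,|\hb-\bo|_\infty\le(1+a)\lambda .
$$
\end{lemma}

\begin{proof}
The error $v=\hb-\bo$ minimizes $D+R$, and on $\mA$ we have $|\varepsilon^TXu|\le a\lambda|Wu|_1$ for all $u$.

Compare $v$ with $0$. As $D(v)\ge0=D(0)+R(0)$, the triangle inequality gives
\begin{equation}\label{cone}
0\ge R(v)\ge\lambda\Big(\sum_{k\in\bar S}\|W_kv_k\|-\sum_{k\in S}\|W_kv_k\|-a|Wv|_1\Big),
\end{equation}
so $v\in\mC$. Compare $v$ with $v+te$, where $e$ is a standard basis vector. The triangle inequality gives
\begin{equation}\label{slope}
D(v)-D(v+te)\le R(v+te)-R(v)\le(1+a)\lambda\,|t|\,|We|_1 .
\end{equation}
Dividing by $|t|$ and letting $t\to0$ from both sides, we get $|W^{-1}\dot D(v)|_\infty\le(1+a)\lambda$. The bound now follows from the definition of $\cif$.

For the probability, let $h\in\mathbb{R}^n$ satisfy $\|h\|\le x_W$. By \eqref{model}, independence and Markov's inequality, $P(h^T\varepsilon>a\lambda)\le\inf_{t>0}\exp(\sigma^2x_W^2t^2/2-a\lambda t)=\alpha/(2p)$. Hence
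\begin{equation}\label{tail}
P(|U^T\varepsilon|_\infty>a\lambda)\le\alpha
\end{equation}
for every nonrandom $n\times p$ matrix $U$ whose columns have norms at most $x_W$. Take $U=XW^{-1}$.
\end{proof}

Lemma~\ref{lem} contains Lemma 1 and Proposition 1 of \citep{NPR}. The proof is unchanged if the intercept is absent, or is penalized as a part of the first block as in \citep{NPRS}.

\subsection{Sufficient conditions for selection consistency}

\begin{proposition}\label{main}
Let $\lambda^2=2a^{-2}\sigma^2x_W^2\log(2p/\alpha)$ with $\alpha\in(0,1)$. If
\begin{equation}\label{cond}
8(1+a)^2a^{-2}x_W^2\cif^{-2}\log(2p/\alpha)\le\tau^2/\sigma^2<\Delta^2/(4\sigma^2),
\end{equation}
then $P(\hat M\ne M_{\bo})\le\alpha$.
\end{proposition}

\begin{proof}
Condition \eqref{cond} says that $2(1+a)\lambda/\cif\le\tau<\Delta/2$, so $|\hb-\bo|_\infty\le\tau/2$ on $\mA$. Each distance $|\bo_{j,k}-\bo_{j',k}|$ is either $0$ or larger than $2\tau$, and it is estimated with an error of at most $\tau$. Therefore
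$$
|\hb_{j,k}-\hb_{j',k}|\le\tau\iff\bo_{j,k}=\bo_{j',k}\qquad(0\le j,j'\le p_k).
$$
Thus levels joined in Step 2 have equal true coefficients, and levels separated there have different ones.
\end{proof}

For $\alpha=o(1)$ this is the main theorem \citep[Proposition 2]{NPR}, where the factor $\log(2p/\alpha)$ is written as $(1+o(1))\log p$.

The tail bound \eqref{tail} and the merging argument are the same as in \citep{NPR}. The simplification is in the deterministic part, which is now the two lines \eqref{cone} and \eqref{slope}. They replace the KKT conditions for a nonsmooth penalty, the distinction between $\hb_k=0$ and $\hb_k\ne0$, the monotonicity of $\dot\ell$, and the three-term decomposition with its separate estimates. The penalty is never differentiated, and neither its subdifferential nor its dual norm is computed.

Both comparisons have precedents. Inequality \eqref{cone} is the familiar basic inequality, see \citet{BRT} and \citet[Lemma 1]{NRWY}. It gives only the cone condition, so substituting it into the proof of \citep{NPR} would still leave the KKT conditions as the source of the gradient bound. Inequality \eqref{slope} removes them. The principle behind it, that a Lipschitz perturbation cannot move a well-conditioned minimizer far, is classical in optimization; see \citet[Proposition 4.32]{BS} and, for error bounds in terms of slopes, \citet{AC}. What we add is the observation that, once noise and penalty are treated as one perturbation, this principle gives exactly the bound of \citep{NPR}.

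\section{Scope of the theorem}\label{sec:scope}

\subsection{The refitting step}

The proof in \citep{NPR} ends after Step 2, as ours does. Formally, however, the output model is defined there as $M_{\hb_{GLAMER}}$. This differs from $\hat M$ if the refit happens to give two clusters the same coefficient. In linear models this is unlikely, even for discrete noise.

\begin{proposition}\label{refit}
In the linear model, the assumptions of Proposition~\ref{main} imply $P(M_{\hb_{GLAMER}}\ne M_{\bo})\le2\alpha$.
\end{proposition}

\begin{proof}
Let $L$ be the space of vectors that are constant on the clusters of $M_{\bo}$. Their blocks in $\bar S$ vanish, so $L\subset\mC$ and
$$
\cif|v|_\infty\le|W^{-1}X^TXv|_\infty\le x_W\|Xv\|\qquad(v\in L).
$$
Hence the minimizer $\tilde\beta$ of $\ell$ on $L$ is unique. The vector $X(\tilde\beta-\bo)$ is the orthogonal projection of $\varepsilon$ onto $XL$. So $\cif(\tilde\beta-\bo)=U^T\varepsilon$ for a nonrandom $U$ with $|U^Tz|_\infty\le x_W\|z\|$ for all $z$, that is, with column norms at most $x_W$. By \eqref{tail}, with probability at least $1-\alpha$ we have $|\tilde\beta-\bo|_\infty\le a\lambda/\cif<\Delta/2$, and then $M_{\tilde\beta}=M_{\bo}$. Finally, $\hb_{GLAMER}=\tilde\beta$ on $\mA$.
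\end{proof}

For general $\gamma$ the corresponding statement is false, so in that generality the theorem has to be read as a statement about $\hat M$.

\begin{proposition}\label{counter}
There is a sequence of models that satisfy the assumptions of Proposition~\ref{main} with $p\to\infty$ and $\alpha=1/\log p$, and for which $P(M_{\hb_{GLAMER}}\ne M_{\bo})\ge1/2-\alpha$.
\end{proposition}

\begin{proof}
For a large integer $q$ put $s=q^2+1$, $u=(q,1,\ldots,1)\in\mathbb{R}^s$ and $m=|u|_1=q^2+q$. Take $s+1$ continuous predictors, $W=I$ and $a=1/2$. There are $2s+2$ noiseless observations, with rows $(1,\pm e_j,0)$ for $j\le s$ and $(1,\pm(u,m))$. One more observation has row $z=(1,m,\ldots,m,0)$ and noise $\xi=\pm1$ with equal probabilities. Thus $\sigma=1$ and $x_W=\sqrt2\,m$.

Let $H=\sum x_{i.}x_{i.}^T$, with the sum over the noiseless rows. The solution of $Hv=g$ is
$$
v_0=\frac{g_0}{2s+2},\qquad v_j=\frac{g_j}{2}-\frac{u_jg_{s+1}}{2m}\quad(1\le j\le s),\qquad
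v_{s+1}=\frac{g_{s+1}}{2m^2}-\sum_{j=1}^s\frac{u_jv_j}{m}.
$$
So $|H^{-1}g|_\infty\le2|g|_\infty$, and $h=H^{-1}z=(\frac1{2s+2},\frac m2,\ldots,\frac m2,-\frac m2)$ satisfies $|h|_\infty|h|_1\le sm^2/2\le z^Th$. The identity $(H+\theta zz^T)^{-1}=H^{-1}-\theta hh^T/(1+\theta z^Th)$ yields
\begin{equation}\label{inv}
|(H+\theta zz^T)v|_\infty\ge|v|_\infty/3\qquad(\theta\ge0,\ v\in\mathbb{R}^p).
\end{equation}
Let $d$ minimize $v^THv/2-z^Tv$ subject to $v_{s+1}=0$. Then
$$
b:=-d_1=\frac m2\Big(\frac{qm}{1+2q^2}-1\Big)\sim\frac{mq}{4}\qquad(q\to\infty).
$$
Fix $T>|z^Td|$ and, for $B\ge b$, set
$$
\gamma(t)=\tfrac12\max(|t|-T,0)^2,\qquad\bo=\big(-m(b+q^2B),\,b,\,B,\ldots,B,\,0\big).
$$
Then $z^T\bo=0$, while $x_{i.}^T\bo\to-\infty$ as $B\to\infty$ for each noiseless row. We have $\dot D(v)=\sum_i\theta_ix_{i.}x_{i.}^Tv$, where $\theta_i\in[0,1]$ is a difference quotient of $\dot\gamma$ at $x_{i.}^T\bo$. For noiseless rows and large $B$ it is at least $1-2T/(|x_{i.}^T\bo|-T)$, so it tends to $1$ uniformly in $v$. By \eqref{inv}, $\cif\ge1/4$ once $B=B(q)$ is large enough. Now $\Delta=b$ and $\lambda/\cif=O(m\sqrt{\log q})=o(b)$, so \eqref{cond} holds with $\tau=b/3$ for large $q$.

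If $B$ is large and $\xi=1$, then $\ell(\bo+v)-\ell(\bo)=v^THv/2-z^Tv$ in a neighbourhood of $d$. By convexity, $\bo+d$ is then the unique minimizer of $\ell$ in the true model. So on $\mA\cap\{\xi=1\}$ the refitted coefficient of the first predictor is $b+d_1=0$, although the true one is not.
\end{proof}

\subsection{Logistic regression}

For the logistic loss $\dot\ell$ is bounded, while $\mC$ contains a ray. Hence $\cif=0$, and the condition of \citep[Proposition 2]{NPR} is never satisfied. \citet{HZ} treat such losses by localizing a different invertibility factor. The decomposition $D+R$ lets us localize the CIF itself by a standard continuity argument, with no loss in constants.

\begin{proposition}\label{local}
Let $\rho>0$ and $K=\{v\in\mC:|v|_\infty=\rho\}$. Suppose that
\begin{equation}\label{loc}
|W^{-1}\dot D(v)|_\infty>(1+a)\lambda\qquad\text{for all }v\in K.
\end{equation}
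Then on $\mA$ the Group Lasso has a solution, and every solution satisfies $|\hb-\bo|_\infty<\rho$. In particular, $\hat M=M_{\bo}$ on $\mA$ if $2\rho\le\tau<\Delta/2$.
\end{proposition}

\begin{proof}
Work on $\mA$. Let $Q=[-\rho,\rho]^p$ and $G_t=D+tR$. Call $t\in[0,1]$ bad if some minimizer of $G_t$ over $Q$ lies in $K$. The set of bad $t$ is closed, because $K$ is compact. It does not contain $0$, because $\dot D$ vanishes wherever $D$ does.

Suppose $t>0$ is not bad. The minimizers of $G_t$ over $Q$ lie in $\mC$ by \eqref{cone}, hence in the interior of $Q$. By convexity they are exactly the minimizers of $G_t$ over $\mathbb{R}^p$. So it suffices to show that no $t$ is bad and to take $t=1$.

Otherwise let $t^*>0$ be the smallest bad value. For every $u\in\mathbb{R}^p$ the inequality $\min_QG_t\le G_t(u)$ holds when $0<t<t^*$, and by continuity also when $t=t^*$. Thus some $v\in K$ minimizes $G_{t^*}$ over $\mathbb{R}^p$. Then \eqref{slope}, with $t^*R$ in place of $R$, contradicts \eqref{loc}. The last claim follows as in Proposition~\ref{main}.
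\end{proof}

If $\cif>0$, then \eqref{loc} holds for every $\rho>(1+a)\lambda/\cif$, so the minimizer presupposed in Step 1 does exist on $\mA$. In logistic regression $v^T\dot D(v)>0$ whenever $Xv\ne0$, so the left side of \eqref{loc} has a positive minimum on $K$ if $\mC\cap\ker X=\{0\}$. With the default weights, replicating the design $c$ times multiplies this minimum by $\sqrt c$ and changes neither the cone nor the $\lambda$ of Proposition~\ref{main}. Thus \eqref{loc} can be satisfied for any $\rho$.

\section{Conclusion}

The error bound behind the selection consistency of GLAMER follows from two comparisons. The Group Lasso estimate is at least as good as the true vector, which puts its error in the cone. It is also at least as good as its shifts along the axes, which bounds the slope of the expected loss. Neither comparison requires a description of the solutions of the Group Lasso. With a continuity argument, the same two comparisons also cover logistic regression.

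\end{document}
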